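\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{On the radius of the local connective constant\\ and the mixing time of two spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efthymiou proved that Glauber dynamics for the Hard-core model on a bounded degree graph mixes in $O(n\log n)$ steps when the fugacity is below the threshold set by the radius-$k$ connective constant. We ask how the mixing time depends on the radius. The constant that comes from Spectral Independence is at least doubly exponential in $k$.

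Fix $d>1$ and a fugacity $\lambda<\lambda_c(d)$. We show that the mixing time is at most $\Delta^{O(k)}n\log n$ on graphs of maximum degree $\Delta$ and radius-$k$ connective constant at most $d$. Moreover:
\begin{enumerate}[(a)]
\item The exponential dependence on $k$ is necessary whenever $\lambda>\lambda_c(\Delta-1)$.
\item If, for every $\ell$, at most $Ad^{\ell}$ self-avoiding walks of length $\ell$ leave each vertex, then the mixing time is at most $(2A)^{O(1)}n\log n$, with no further assumption on the degrees.
\item For any two spin model on a bounded degree graph, strong spatial mixing on the trees of self-avoiding walks, with a fixed rate and prefactor $M$, implies mixing time at most $(2M)^{O(1)}n\log n$.
\end{enumerate}
The proof does not use Spectral Independence. It expands an arbitrary test function along self-avoiding walks and then pins the vertices greedily.
\end{abstract}

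\maketitle

\section{Introduction}\label{sec:intro}

We study the problem of sampling from a two spin Gibbs distribution on a finite graph $G=(V,E)$ with $n\ge2$ vertices. The graph need not be connected. Given $\beta\ge0$ and $\gamma,\lambda>0$, a configuration $\sigma\in\{\pm1\}^V$ has probability
\begin{equation}\label{eq:gibbs}
\mu(\sigma)\ \propto\ \lambda^{\#\{v:\ \sigma_v=+1\}}\ \beta^{\#\{uv\in E:\ \sigma_u=\sigma_v=+1\}}\ \gamma^{\#\{uv\in E:\ \sigma_u=\sigma_v=-1\}} .
\end{equation}
We begin with the \emph{Hard-core model}, the case $\beta=0$, $\gamma=1$, where $\lambda$ is the \emph{fugacity}.

For real $d>1$, let $\lambda_c(d)=d^d/(d-1)^{d+1}$. On graphs of maximum degree $\Delta$, the partition function can be approximated efficiently below $\lambda_c(\Delta-1)$, by the work of Weitz \cite{Weitz}, and the problem is hard above it \cite{Sly,SlySun,GSV}. Below this threshold, Glauber dynamics mixes in $O(n\log n)$ steps. This was shown by Chen, Liu and Vigoda \cite{CLV21}, using the Spectral Independence method of Anari, Liu and Oveis Gharan \cite{ALO}.

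The maximum degree can be replaced by the growth rate of self-avoiding walks. Let $c_\ell=c_\ell(G)$ be the largest number of self-avoiding walks with $\ell$ edges that start at a single vertex. Sinclair, Srivastava, \v Stefankovi\v c and Yin \cite{SSSY} say that a family of graphs has \emph{connective constant} at most $d$ if there are $a,c$ such that, for all $\ell\ge a\log n$, at most $cd^\ell$ self-avoiding walks of length between $1$ and $\ell$ leave each vertex. They show that Weitz's algorithm runs in polynomial time on such a family for $\lambda<\lambda_c(d)$.

Efthymiou \cite{Eft} introduces the \emph{radius-$k$ connective constant} $d_k=c_k^{1/k}$. For bounded degree and $\lambda\le(1-\varepsilon)\lambda_c(d_k)$, he proves that Glauber dynamics mixes in at most $Cn\log n$ steps, where $C$ depends on $k$. See \cite{CSS} for a comparison of the two notions, and for results on zero-freeness.

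The radius is a free parameter, and a large radius may admit a much larger range of fugacities. This leads to our question: \emph{how does the mixing time depend on $k$?}

The proof in \cite{Eft} bounds the spectral independence by a quantity that is at least $\Delta^{2k}$. It then applies \cite{CLV21}, whose bound is exponential in this quantity. The result is at least doubly exponential in $k$, so it is not polynomial in $n$ once $k\gg\log\log n$. We show that a single exponential suffices.

\begin{theorem}\label{thm:radius}
For $d>1$ and $0<\lambda<\lambda_c(d)$, there is $C=C(d,\lambda)$ with the following property. Let $k\ge1$ and $\Delta\ge2$, and let $G$ have maximum degree at most $\Delta$ and $d_k\le d$. Then Glauber dynamics for the Hard-core model on $G$ with fugacity $\lambda$ has mixing time at most $\Delta^{Ck}\,n\log n$.
\end{theorem}

For $\lambda<\lambda_c(\Delta-1)$, the radius plays no role, by \cite{CLV21}. For $\lambda>\lambda_c(\Delta-1)$, the exponential cannot be avoided.

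\begin{theorem}\label{thm:lower}
For $\Delta\ge3$ and $\lambda>\lambda_c(\Delta-1)$, there is $c>0$ with the following property. For every sufficiently large even $k$ and every multiple $n\ge k^3$ of $k$, some $n$-vertex graph has maximum degree at most $\Delta$, no self-avoiding walk of length $k$, and Hard-core mixing time at least $e^{ck}\,n\log n$.
\end{theorem}

These graphs are disjoint unions of known slowly mixing instances. Thus, for fixed $\Delta$ and $\lambda_c(\Delta-1)<\lambda<\lambda_c(d)$, the best constant in front of $n\log n$ is $e^{\Theta(k)}$.

\subsubsection*{The growth prefactor $A_d(G)$}
The degree and the radius enter our proof only through
\[
A_d(G)=\max_{\ell\ge0}\ c_\ell(G)\,d^{-\ell}\ \ge\ 1 .
\]
If $d_k\le d$, then $A_d(G)\le\Delta^k$. Hence Theorem \ref{thm:radius} is a special case of the next result.

\begin{theorem}\label{thm:prefactor}
For $d>1$ and $0<\lambda<\lambda_c(d)$, there is $C=C(d,\lambda)$ such that, on every graph $G$, Glauber dynamics for the Hard-core model with fugacity $\lambda$ has mixing time at most $(2A_d(G))^{C}\,n\log n$.
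\end{theorem}

This bound covers the whole range from the constant radius of \cite{Eft} to the logarithmic radius of \cite{SSSY}. To state some consequences, recall the $k$-non-backtracking matrix $H_{G,k}$ of \cite{Eft}. It is the $0/1$ matrix indexed by self-avoiding walks of length $k$, in which $x_0\ldots x_k$ points to $x_1\ldots x_{k+1}$ when $x_0,\ldots,x_{k+1}$ are distinct.

\begin{corollary}\label{cor:apps}
Fix $d>1$ and $0<\lambda<\lambda_c(d)$. The mixing time for the Hard-core model is
\begin{enumerate}[(a)]
\item $n^{O(1)}$ on any family of connective constant at most $d$ in the sense of \cite{SSSY};
\item $n^{O(1)}\Delta^{O(k+N)}$ if $G$ has maximum degree at most $\Delta$ and $\|H_{G,k}^N\|_2^{1/N}\le d$;
\item $n(\log n)^{O(1)}$ on $G(n,d/n)$, with high probability.
\end{enumerate}
\end{corollary}

In (b), we allow $k$ and $N$ to grow with $n$, but we do not recover the $O(n\log n)$ bound that \cite{Eft} proves when they are fixed. Part (c) should be compared with the $n^{1+O(1/\log\log n)}$ bound of Efthymiou and Feng \cite{EF}. For results on $G(n,d/n)$ beyond uniqueness, see \cite{Schiller}.

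\subsection{Further results for the Ising model}
The Ising model is the case $\beta=\gamma$ of \eqref{eq:gibbs}. Let $\theta=|\beta-1|/(\beta+1)$.

\begin{theorem}\label{thm:ising}
Let $\Delta\ge2$, $d>1$ and $\beta,\lambda>0$, and suppose that $\theta d<1$. There is $C=C(\Delta,d,\beta,\lambda)$ such that, on every graph $G$ of maximum degree at most $\Delta$, Glauber dynamics for the Ising model has mixing time at most $(2A_d(G))^Cn\log n$. In particular, the mixing time is at most $\Delta^{2Ck}n\log n$ if $d_k\le d$.

If $\lambda=1$ and $\theta(\Delta-1)>1$, the lower bound of Theorem \ref{thm:lower} also holds for the Ising model.
\end{theorem}

Here $C$ has to depend on $\Delta$. A star has $A_d\le n$, and for $\lambda=1$ and $\beta\ne1$ its mixing time is exponential in $n$.

\subsection{Results from correlation decay alone}
All the upper bounds follow from Theorem \ref{thm:main}, which applies to every two spin model. Suppose that the degree is bounded, and that truncating Weitz's recursion at depth $j$ causes an error of at most $Me^{-\varepsilon j}$. Then, for fixed $\varepsilon$, the mixing time is at most $(2M)^{O(1)}n\log n$. For $M=n^{O(1)}$, the hypothesis is the usual estimate that makes Weitz's algorithm polynomial. The same estimate therefore makes Glauber dynamics polynomial.

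Peters, Regts and Reppekus \cite{PRR} relate a condition of this type to the zeros of the Hard-core partition function. They show that zeros can accumulate on the positive axis if the decay is required only from a depth that grows with the graph. Mossel and Sly \cite{MS} deduce rapid mixing from decay at a growing radius for the ferromagnetic Ising model. Their argument uses monotonicity, and needs a separate bound on the mixing time inside balls.

\subsubsection*{Notation}
A \emph{pinned distribution} $\zeta$ on $W\subseteq V$ is the law of $\sigma_W$ under $\mu$, given a configuration of positive probability on $V\setminus W$. We write $\zeta(f)$ for expectations, $\zeta(\omega)$ for the marginal probability of a partial configuration $\omega$, and $p_v=\zeta(\sigma_v=+1)$. For a walk $P$, we let $|P|$ be its number of edges and $P^-$ the walk with its last vertex removed. We also regard walks as sets of vertices.

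\section{Approach}

Spectral Independence, used as a black box, cannot give these results. Consider the zero-field Ising model on the complete $q$-ary tree of depth $\lfloor (k-1)/2\rfloor$, with $q\theta^2>1$. This graph has $d_k=0$. The row of the root in the influence matrix has norm $e^{\Omega(k)}$, so the spectral independence is $\eta=e^{\Omega(k)}$. On the other hand, the graphs of Theorem \ref{thm:lower} with components of size $\eta$ show that a bound in terms of $\eta$ alone must be exponential in $\eta$.

\subsubsection*{Expanding a test function}
We want to bound the effect of flipping one spin on the expectation of an arbitrary function $f$. We use the vertex splitting of Weitz \cite{Weitz}, which also underlies the influence formula of \cite{CLV20}, the coupling of \cite{CF} and the extensions of \cite{Eft}. It writes this effect as a sum over self-avoiding walks.

The walks of length $\ell$ have total weight $(2M)^{O(1)}e^{-\varepsilon\ell}$. However, each walk carries a modified Gibbs distribution, whose density can be exponentially large in $\ell$ and outweigh the decay. Chazottes, Redig and V\"ollering \cite{CRV} meet the same obstacle with disagreement percolation, and in that regime they obtain a weak Poincar\'e inequality. We overcome it by using the expansion twice.

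\subsubsection*{A polynomial bound}
On $m$ vertices, we truncate the expansion at depth $O(\log(2Mm))$. All densities are then polynomial and the remainder is small. This bounds the conductance of events of constant probability. For a rare event, we reveal spins until it is no longer rare. The outcome is a bound $(2Mm)^{O(1)}$ on every set of $m$ vertices. The reduction to large events is in the spirit of Milman's theorem for log-concave measures \cite{Milman}.

\subsubsection*{Resampling tubes}
We then run the expansion without truncation. At each step, we average $f$ over a tube of radius $O(\log 2M)$ around the current walk. Outside the tube, the density of the modified distribution is at most $e^{\varepsilon\ell/2}$. The tube has only $(2M)^{O(1)}\ell$ vertices, so the polynomial bound pays for the averaging. We find that the entropy carried by one spin is at most $(2M)^{O(1)}$ times the \emph{largest} single-site entropy. This resembles Dobrushin's comparison theorem \cite{Dob}.

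\subsubsection*{Greedy pinning}
Finally, we reveal the spins one at a time, as in the martingale method of Lu and Yau \cite{LY} and the additive local-to-global theorem of Chen et al.\ \cite{CFJMYZ}. With a fixed or random order, we would have to bound the weight of the walks that \emph{arrive} near a vertex. Correlation decay only controls the walks that \emph{leave} a vertex. We avoid this problem by always revealing the vertex whose single-site entropy is largest.

\section{Mixing bounds from likelihood ratios}\label{sec:ratios}

Fix a total ordering of $V$. A \emph{system} on $W\subseteq V$ is a distribution of the form \eqref{eq:gibbs} on $G[W]$, in which each vertex has its own non-negative activity in place of $\lambda$. Attaching a \emph{$+$ stub} to a vertex multiplies its activity by $\beta$. Attaching a \emph{$-$ stub} multiplies it by $1/\gamma$. A stub acts as a pinned neighbour, so every pinned distribution is a system.

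Let $\zeta$ be a pinned distribution on $W$, and let $v\in W$. We define a tree $T(\zeta,v)$ whose nodes are self-avoiding walks $P$ in $G[W]$ that start at $v$. Each node carries a system $\zeta_P$ on $W\setminus P^-$. The root is the walk consisting of $v$ alone, and it carries $\zeta$.

Let $w$ be the last vertex of $P$, and let $\lambda_P$ be its activity in $\zeta_P$. The node $P$ is \emph{live} if $\lambda_P>0$. Otherwise it has no children. If $P$ is live, let $u_1<\dots<u_q$ be the neighbours of $w$ in $W\setminus P$. The children of $P$ are the walks $Pu_i$. We obtain $\zeta_{Pu_i}$ from $\zeta_P$ by deleting $w$, attaching $+$ stubs to $u_1,\dots,u_{i-1}$, and attaching $-$ stubs to $u_{i+1},\dots,u_q$.

This is Weitz's tree of self-avoiding walks, with the pinned leaves absorbed into the activities. Let $R_P=\zeta_P(\sigma_w=+1)/\zeta_P(\sigma_w=-1)$. Switching the stubs from $-$ to $+$ one at a time gives Weitz's recursion
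\begin{equation}\label{eq:rec}
R_P=\lambda_P\prod_{Q\text{ child of }P}\frac{\beta R_Q+1}{R_Q+\gamma}.
\end{equation}
We have $R_P\in(0,\infty)$ at live nodes and $R_P=0$ at all others. In \eqref{eq:rec}, the derivative of $\log R_P$ with respect to $\log R_Q$ is $h(R_Q)$, where
\begin{equation}\label{eq:h}
h(R)=\frac{\beta R}{\beta R+1}-\frac{R}{R+\gamma}=\frac{(\beta\gamma-1)R}{(\beta R+1)(R+\gamma)}\in[-1,1].
\end{equation}
The \emph{weight} $\alpha(P)$ is the product of $h(R_Q)$ over the nodes $Q$ on the path from the root to $P$, excluding the root and including $P$. Sums over walks in the tree always range over live nodes.

\begin{definition}[$(M,\varepsilon)$-decay]\label{def:decay}
The distribution $\mu$ has $(M,\varepsilon)$-decay if the following holds for every tree $T(\zeta,v)$, every live node $P$ and every $j\ge2$. Give arbitrary values in $(0,\infty)$ to the live descendants at distance $j$ from $P$, keep the value $0$ at nodes that are not live, and evaluate \eqref{eq:rec} up to $P$. Then the logarithms of any two outcomes differ by at most $Me^{-\varepsilon j}$.
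\end{definition}

This is strong spatial mixing on the trees of self-avoiding walks, written for log-ratios.

\begin{theorem}\label{thm:main}
Let $d,M\ge1$ and $\varepsilon\in(0,1]$. Suppose that $c_\ell(G)\le Md^\ell$ for all $\ell\ge0$, and that $\mu$ has $(M,\varepsilon)$-decay. Then $\mu$ satisfies approximate tensorisation of entropy with constant $(2M)^C$, and Glauber dynamics has mixing time at most $(2M)^Cn\log n$.

For the Hard-core model, $C$ depends only on $d,\varepsilon,\lambda$. For other two spin models, it also depends on $\beta$, $\gamma$ and an upper bound $\Delta$ on the degrees.
\end{theorem}

On graphs of maximum degree $\Delta$, the assumption on $c_\ell$ holds automatically with $d=\Delta$. We make no attempt to optimise $C$.

\section{Structure of the paper}
Section \ref{sec:prelim} collects standard facts and states two auxiliary lemmas, which we prove in Section \ref{sec:remaining}. Section \ref{sec:greedy} derives Theorem \ref{thm:main} from two propositions. We develop the expansion in Section \ref{sec:expansion}, and use it to prove the propositions in Sections \ref{sec:poly} and \ref{sec:tubes}. Section \ref{sec:apps} proves the results of Section \ref{sec:intro}.

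\section{Preliminaries for the analysis}\label{sec:prelim}

Except in Section \ref{sec:apps}, we work under the assumptions of Theorem \ref{thm:main}. The letter $C$ denotes a constant with the dependence allowed there, and its value may change from line to line. Since $2M\ge2$, a factor $(2M)^C$ absorbs multiplicative constants.

\subsection{Glauber dynamics and entropy}
One step of Glauber dynamics picks a uniformly random vertex and resamples its spin given all the others. The mixing time is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from every configuration in the support.

Let $\zeta$ be a pinned distribution on $W$, and let $B\subseteq W$. We write $\E_Bf$ for the conditional expectation of $f$ under $\zeta$, given the spins \emph{outside} $B$. Let
\[
\partial_B(f)=\zeta\big(|f-\E_Bf|\big)\qquad\text{and, for }f\ge0,\qquad \cH_B(f)=\zeta\Big(f\log\frac{f}{\E_Bf}\Big).
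\]
For $B=\{u\}$ we write $\partial_u$ and $\cH_u$. Note that $\cH_W(f)=\Ent_\zeta f$. We often use the following \emph{averaging property}: if we reveal some spins outside $B$, then $\partial_B(f)$ and $\cH_B(f)$ are the averages of the same quantities in the resulting pinned distributions.

If $\zeta(f)=1$, then $\cH_B(f)$ is the relative entropy of $f\zeta$ with respect to $(\E_Bf)\zeta$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\partial_B(f)\le\sqrt{2\cH_B(f)} .
\end{equation}
For any distribution $\pi$ with smallest positive mass $\pi_{\min}$, and any $f\ge0$, we have the standard bounds
\begin{equation}\label{eq:entvar}
\Var_\pi\sqrt f\ \le\ \Ent_\pi f\ \le\ \big(2+\log(1/\pi_{\min})\big)\Var_\pi\sqrt f .
\end{equation}
The first follows from Jensen's inequality, and the second from \cite[Theorem A.1]{DSC}.

\emph{Approximate tensorisation of entropy} with constant $K$ means that $\Ent_\mu f\le K\sum_{u}\cH_u(f)$ for all $f\ge0$. By convexity, each step of Glauber dynamics then contracts relative entropy by a factor $1-1/(Kn)$. Hence the mixing time is at most
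\begin{equation}\label{eq:mix}
\big\lceil Kn\log\big(8\log(1/\mu_{\min})\big)\big\rceil .
\end{equation}

\subsection{The systems along a walk}
For a live node $P$, let $\zeta_P^{\pm}$ be $\zeta_P$ conditioned on the last vertex of $P$ having spin $\pm1$. The support of a system is closed under changing $+1$ to $-1$, and a stub never makes a zero activity positive. Hence every configuration that is possible in a system obtained from $\zeta$ by deleting vertices and attaching stubs has positive marginal probability under $\zeta$.

For $|P|\ge1$, let $J_P$ be the set of vertices of $W\setminus P^-$ that are adjacent to $P^-$. This set separates $P^-$ from the rest of $W$. It contains the last vertex of $P$, and every vertex of $W\setminus P^-$ that received a stub along the walk. The Markov property gives:
\begin{equation}\label{eq:mixture}
\text{on $W\setminus P^-$, each of $\zeta_P^\pm$ is a mixture of the laws $\zeta(\,\cdot\mid\sigma_{J_P}=\eta)$ with $\zeta(\eta)>0$.}
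\end{equation}

\begin{lemma}\label{lem:local}
There is $b\in(0,1/2]$, depending only on $\lambda$ for the Hard-core model and on $\Delta,\beta,\gamma,\lambda$ in general, such that the following hold for every pinned distribution $\zeta$ on $W$ and every $v\in W$.
\begin{enumerate}[(a)]
\item Every configuration in the support of $\zeta$ has probability at least $b^{|W|}$.
\item $1-p_v\ge b$.
\item For every live node $P$ of $T(\zeta,v)$ and every configuration $\omega$ on $W\setminus P^-$,
\[
p_v\,|\alpha(P)|\,\zeta_P^\pm(\omega)\le b^{-|P|-1}\zeta(\omega).
\]
\end{enumerate}
\end{lemma}

\subsection{Total weight}
We fix the parameters
\begin{equation}\label{eq:r}
r=4+\Big\lceil\frac1\varepsilon\log\frac{2dM^2}{\varepsilon}\Big\rceil,\qquad M_0=(r+1)Md^r,\qquad M_1=e^2MM_0 .
\end{equation}
Then $M_0,M_1\le(2M)^C$. Since $\sum_{j\le r}c_j\le M_0$, every ball of radius $r$ in $G$ has at most $M_0$ vertices.

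\begin{lemma}\label{lem:weight}
In every tree $T(\zeta,v)$, for every $\ell\ge0$, we have $\sum_{|P|=\ell}|\alpha(P)|\le M_1e^{-\varepsilon\ell}$.
\end{lemma}

\section{Proof of Theorem \ref{thm:main} - Tensorisation by greedy pinning}\label{sec:greedy}

In the following two results, $\zeta$ is any pinned distribution on a set $W$, and $f\ge0$ is any function.

\begin{proposition}\label{prop:poly}
For every non-empty $B\subseteq W$, we have $\cH_B(f)\le(2M|B|)^C\sum_{u\in B}\cH_u(f)$.
\end{proposition}

\begin{proposition}\label{prop:max}
There is $K=(2M)^C$ such that, for every $v\in W$,
\[
\Ent_\zeta\big(\zeta(f\mid\sigma_v)\big)\le K\max_{u\in W}\cH_u(f).
\]
\end{proposition}

We prove Proposition \ref{prop:poly} in Section \ref{sec:poly}, and use it to prove Proposition \ref{prop:max} in Section \ref{sec:tubes}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction on $|W|$ that $\Ent_\zeta f\le K\sum_{u\in W}\cH_u(f)$, for every pinned distribution $\zeta$ on $W$ and every $f\ge0$. This is trivial for $W=\emptyset$.

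Otherwise, choose $v\in W$ that maximises $\cH_v(f)$. The chain rule for entropy gives
\[
\Ent_\zeta f=\Ent_\zeta\big(\zeta(f\mid\sigma_v)\big)+\cH_{W\setminus\{v\}}(f).
\]
By Proposition \ref{prop:max} and the choice of $v$, the first term is at most $K\cH_v(f)$. For the second term, apply the induction hypothesis to $\zeta(\,\cdot\mid\sigma_v)$ and average over $\sigma_v$. This bounds it by $K\sum_{u\ne v}\cH_u(f)$, which completes the induction.

The case $W=V$ is approximate tensorisation. The mixing bound follows from \eqref{eq:mix}, since $\mu_{\min}\ge b^n$.
\end{proof}

\section{Expanding along self-avoiding walks}\label{sec:expansion}

Fix a pinned distribution $\zeta$ on $W$ and a vertex $v$ with $p_v>0$. For a live node $P$ of $T(\zeta,v)$ and a function $g$ of the spins in $W\setminus P^-$, let
\[
D_P(g)=\zeta_P^+(g)-\zeta_P^-(g).
\]
At the root, we write $D_v$. If $p_v=0$, we set $D_v=0$.

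Suppose that each live node $P$ is given a set $B_P$ with $P\subseteq B_P\subseteq W$ and $B_{P^-}\subseteq B_P$. For a function $f$, let $f_P=\E_{B_P}f$. When $P$ is the root, set $B_{P^-}=\emptyset$ and $f_{P^-}=f$. Since $f_{P^-}-f_P=\E_{B_{P^-}}(f-f_P)$, this difference depends only on the spins outside $B_{P^-}$, and
\begin{equation}\label{eq:incr}
\zeta\big(|f_{P^-}-f_P|\big)\le\partial_{B_P}(f).
\end{equation}

\begin{lemma}\label{lem:expand}
For every $L\ge0$, we have
\[
D_v(f)=\sum_{|P|\le L}\alpha(P)\,D_P(f_{P^-}-f_P)+\sum_{|P|=L}\alpha(P)\,D_P(f_P).
\]
\end{lemma}

\begin{proof}
We first show that if $g$ does not depend on the spins in $P$, then
\begin{equation}\label{eq:onestep}
D_P(g)=\sum_{Q\text{ live child of }P}h(R_Q)\,D_Q(g).
\end{equation}
Let $Pu_1,\dots,Pu_q$ be the children of $P$, in order. For $0\le i\le q$, obtain the system $\pi_i$ from $\zeta_P$ by deleting the last vertex of $P$, attaching $+$ stubs to $u_1,\dots,u_i$, and attaching $-$ stubs to $u_{i+1},\dots,u_q$. Then $D_P(g)=\pi_q(g)-\pi_0(g)$.

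Let $Q=Pu_i$. The systems $\pi_i$ and $\pi_{i-1}$ are $\zeta_Q$ with a $+$ stub and a $-$ stub at $u_i$, respectively. If $Q$ is not live, they are equal. Otherwise both are mixtures of $\zeta_Q^+$ and $\zeta_Q^-$, in which $\zeta_Q^+$ has weight $\beta R_Q/(\beta R_Q+1)$ and $R_Q/(R_Q+\gamma)$, respectively. By \eqref{eq:h}, we get $\pi_i(g)-\pi_{i-1}(g)=h(R_Q)D_Q(g)$. Summing over $i$ gives \eqref{eq:onestep}.

The lemma is trivial for $L=0$. To pass from $L$ to $L+1$, apply \eqref{eq:onestep} with $g=f_P$ to each term of the last sum, and write $D_Q(f_P)=D_Q(f_{Q^-}-f_Q)+D_Q(f_Q)$.
\end{proof}

\section{Proof of Proposition \ref{prop:poly} - A polynomial bound}\label{sec:poly}

Let $m=|B|$. By the averaging property, it suffices to treat the case $W=B$. For an event $S$ and a pinned distribution $\zeta$ on $W$, let $\partial(S)=\sum_{u\in W}\partial_u(\mathbf 1_S)$.

Set $\delta=b/(16m)$, and let $L$ be the least integer with $M_1e^{-\varepsilon L}\le\delta$. Then $L\le C\log(2Mm)$, so
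\[
\Gamma:=2M\sum_{\ell=0}^{L}d^\ell b^{-2\ell-2}\le(2Mm)^C .
\]

\begin{claim}\label{claim:weak}
For every pinned distribution $\zeta$ on a set $W$ with $|W|\le m$, every event $S$ and every $v\in W$,
\begin{align}
p_v\,|D_v(\mathbf 1_S)|&\le\Gamma\,\partial(S)+p_v\delta,\label{eq:weak1}\\
\zeta(S)(1-\zeta(S))&\le m\Gamma\,\partial(S)+b/16.\label{eq:weak2}
\end{align}
\end{claim}

\begin{proof}
We start with a crude bound. For every $U\subseteq W$,
\begin{equation}\label{eq:crude}
\partial_U(\mathbf 1_S)\le b^{-|U|}\sum_{u\in U}\partial_u(\mathbf 1_S).
\end{equation}
By averaging, we may assume that $U=W$. We may also assume that $\mathbf 1_S$ is not constant on the support. The support is connected under single flips, so it contains $\sigma\in S$ and $\sigma'\notin S$ that differ at a single vertex $u$. If their probabilities are $x$ and $y$, then $\partial_u(\mathbf 1_S)\ge2xy/(x+y)\ge b^{|U|}$, by Lemma \ref{lem:local}(a). The left side of \eqref{eq:crude} is at most $1$, so \eqref{eq:crude} follows.

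For \eqref{eq:weak1}, we may assume that $p_v>0$. Apply Lemma \ref{lem:expand} with $f=\mathbf 1_S$ and $B_P=P$. For $|P|=\ell$, Lemma \ref{lem:local}(c), \eqref{eq:incr} and \eqref{eq:crude} give
\[
p_v\,|\alpha(P)\,D_P(f_{P^-}-f_P)|\le2b^{-\ell-1}\partial_{P}(\mathbf 1_S)\le2b^{-2\ell-2}\,\partial(S).
\]
There are at most $Md^\ell$ such walks. For the last sum in Lemma \ref{lem:expand}, we use $|D_P(f_P)|\le1$ and Lemma \ref{lem:weight}. This proves \eqref{eq:weak1}.

For \eqref{eq:weak2}, reveal the spins of $W$ in a fixed order and consider the Doob martingale of $\mathbf 1_S$. The step that reveals $v$ has conditional variance $p_v(1-p_v)D_v(\mathbf 1_S)^2\le p_v|D_v(\mathbf 1_S)|$, computed in the current pinned distribution. By \eqref{eq:weak1} and averaging, its expectation is at most $\Gamma\partial(S)+\delta$. There are at most $m$ steps.
\end{proof}

We now remove the additive error.

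\begin{claim}\label{claim:cheeger}
For every pinned distribution $\zeta$ on a set $W$ with $|W|=j\le m$, and every event $S$ with $\zeta(S)\le1/2$, we have $\zeta(S)\le4\Gamma(m+2j)\,\partial(S)$.
\end{claim}

\begin{proof}
We use induction on $j$, keeping $m$ fixed. If $j=0$, then $\zeta(S)=0$. Let $j\ge1$.

If $\zeta(S)\ge b/4$, then \eqref{eq:weak2} gives $\zeta(S)/2\le m\Gamma\partial(S)+\zeta(S)/4$, which suffices.

Suppose that $\zeta(S)<b/4$, and pick any $v\in W$. By Lemma \ref{lem:local}(b), we have $\zeta(S\mid\sigma_v=-1)<1/4$. If $p_v=0$ or $\zeta(S\mid\sigma_v=+1)\le1/2$, then the induction hypothesis applies for every possible value of $\sigma_v$. The claim follows by averaging.

In the remaining case, $D_v(\mathbf 1_S)\ge1/4$. Since $\delta\le1/8$, inequality \eqref{eq:weak1} gives $p_v\le8\Gamma\partial(S)$. We apply the induction hypothesis for $\sigma_v=-1$ only, and get
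\[
\zeta(S)\le p_v+(1-p_v)\,\zeta(S\mid\sigma_v=-1)\le8\Gamma\,\partial(S)+4\Gamma(m+2j-2)\,\partial(S).\qedhere
\]
\end{proof}

Now let $|W|=m$. For Glauber dynamics on $\zeta$, the stationary flow out of $S$ is $\partial(S)/(2m)$. By Claim \ref{claim:cheeger}, the conductance $\Phi$ is at least $1/(24m^2\Gamma)$. Cheeger's inequality \cite{LP} bounds the spectral gap below by $\Phi^2/2$. Hence, for every $g$,
\[
\Var_\zeta g\le(2Mm)^C\sum_{u\in W}\zeta\big((g-\E_ug)^2\big).
\]
Take $g=\sqrt f$. The left inequality in \eqref{eq:entvar}, applied conditionally, bounds the term of $u$ by $\cH_u(f)$. The right inequality and Lemma \ref{lem:local}(a) give $\Ent_\zeta f\le(2+m\log(1/b))\Var_\zeta g$. This proves Proposition \ref{prop:poly}. \hfill$\square$

\section{Proof of Proposition \ref{prop:max} - Resampling tubes}\label{sec:tubes}

We may assume that $p_v>0$ and, by homogeneity, that $\zeta(f)=1$. Let $\cH^*=\max_u\cH_u(f)$. With $r$ as in \eqref{eq:r}, let $B_P$ be the set of vertices of $W$ within distance $r$ of $P$ in $G$. Then $|B_P|\le(|P|+1)M_0$, so Proposition \ref{prop:poly} gives
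\begin{equation}\label{eq:tubeent}
\cH_{B_P}(f)\le\big(2M(|P|+1)\big)^C\,\cH^* .
\end{equation}

\begin{claim}\label{claim:density}
Let $P$ be a live node with $|P|=\ell\ge1$, and let $O=W\setminus B_{P^-}$. For every configuration $\omega$ on $O$, we have $\zeta_P^\pm(\omega)\le e^{\varepsilon\ell/2}\zeta(\omega)$.
\end{claim}

\begin{proof}
Let $J=J_P$. All degrees are at most $c_1\le Md$, so $|J|\le\ell Md$. The distance between $J$ and $O$ is at least $r$. By \eqref{eq:mixture}, it suffices to show that $\zeta(\omega\mid\eta)\le e^{\varepsilon\ell/2}\zeta(\omega)$ for every $\eta$ on $J$ with $\zeta(\eta)>0$.

We may assume that $\zeta(\omega)>0$. Since $J$ and $O$ are not adjacent, $\eta$ and $\omega$ are then jointly possible. Order $J$, and let $\eta_{<x}$ be the part of $\eta$ that precedes $x$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{\zeta(\omega\mid\eta)}{\zeta(\omega)}=\prod_{x\in J}\frac{\zeta(\eta_x\mid\eta_{<x},\omega)}{\zeta(\eta_x\mid\eta_{<x})}.
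\end{equation}

Fix $x\in J$, and let $\omega'$ be another possible configuration on $O$. The pinned distributions $\zeta(\,\cdot\mid\eta_{<x},\omega)$ and $\zeta(\,\cdot\mid\eta_{<x},\omega')$ have the same activities at all vertices within distance $r-2$ of $x$. Hence their trees rooted at $x$ agree, together with their activities, down to depth $r-2$.

If the root is not live, then $\sigma_x=-1$ under both distributions. Otherwise, Definition \ref{def:decay} shows that the two log-ratios at $x$ differ by at most $\kappa=Me^{-\varepsilon(r-2)}$. In both cases, the two probabilities of $\eta_x$ are within a factor $e^\kappa$ of each other.

Each denominator in \eqref{eq:bayes} is an average of such probabilities over $\omega'$. So each factor is at most $e^\kappa$. By \eqref{eq:r}, we have $\kappa|J|\le\ell dM^2e^{-\varepsilon(r-2)}\le\varepsilon\ell/2$.
\end{proof}

Let $B_v$ be the set assigned to the root, and let $g=\E_{B_v}f$. Apply Lemma \ref{lem:expand} with $L=|W|$, so that the last sum is empty. The term of the root is $D_v(f-g)$. Moving it to the left gives
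\[
D_v(g)=\sum_{|P|\ge1}\alpha(P)\,D_P(f_{P^-}-f_P).
\]
By Claim \ref{claim:density}, \eqref{eq:incr} and \eqref{eq:pinsker}, we have $|D_P(f_{P^-}-f_P)|\le2e^{\varepsilon|P|/2}\sqrt{2\cH_{B_P}(f)}$. Lemma \ref{lem:weight} and \eqref{eq:tubeent} now give
\begin{equation}\label{eq:Dg}
|D_v(g)|\le\sum_{\ell\ge1}M_1e^{-\varepsilon\ell/2}\big(2M(\ell+1)\big)^C\sqrt{\cH^*}\le(2M)^C\sqrt{\cH^*}.
\end{equation}

It remains to pass from $g$ to $f$. Let $\nu$, $\nu'$ and $\pi$ be the laws of $\sigma_v$ under $f\zeta$, $g\zeta$ and $\zeta$, respectively. The quantity we need to bound is $\KL(\nu\|\pi)$. The variational inequality $\nu(\varphi)\le\KL(\nu\|\nu')+\log\nu'(e^\varphi)$, with $\varphi=\log(\nu'/\pi)$, gives
\[
\KL(\nu\|\pi)=\KL(\nu\|\nu')+\nu(\varphi)\le2\KL(\nu\|\nu')+\log\big(1+p_v(1-p_v)D_v(g)^2\big).
\]
Taking marginals does not increase relative entropy, so $\KL(\nu\|\nu')\le\cH_{B_v}(f)$. By \eqref{eq:tubeent} and \eqref{eq:Dg}, we get $\KL(\nu\|\pi)\le(2M)^C\cH^*$. This proves Proposition \ref{prop:max}. \hfill$\square$

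\section{Proofs of the results in Section \ref{sec:intro}}\label{sec:apps}

\subsection{Proof of Theorem \ref{thm:prefactor} - Hard-core model}
We use the contraction estimate of \cite{SSSY}, in the form given in \cite{Eft}.

\begin{lemma}[\cite{SSSY}]\label{lem:sssy}
Let $\lambda>0$, and let $d_*>1$ satisfy $\lambda_c(d_*)=\lambda$. There is $s=s(\lambda)\ge1$ such that, for all $q\ge1$, $x\in(0,\infty)^q$ and $w\in[0,\infty)^q$, the number $R=\lambda\prod_i(1+x_i)^{-1}$ satisfies
\[
\sqrt{\frac{R}{1+R}}\ \sum_{i=1}^q\sqrt{\frac{x_i}{1+x_i}}\;w_i\ \le\ d_*^{-1/s}\,\|w\|_s .
\]
\end{lemma}

Let $A=A_d(G)$. Since $\lambda<\lambda_c(d)$, we have $d<d_*$. All degrees are at most $Ad$.

Give arbitrary positive values to the live nodes on some level of a tree $T(\zeta,v)$, and evaluate \eqref{eq:rec}. Consider a live node $P$ that lies $i$ levels higher, with resulting value $R_P$. Let $t_P$ be the sum of the absolute partial derivatives of $\log R_P$ with respect to the logarithms of the given values.

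Let $z_P=\sqrt{R_P/(1+R_P)}\le1$ and $w_P=z_Pt_P$. For $i=0$, we have $t_P=1$. For $i\ge1$, we have $|h(R_Q)|=z_Q^2$, so $t_P=\sum_Qz_Qw_Q$, where $Q$ ranges over the live children. Lemma \ref{lem:sssy} gives $w_P^s\le d_*^{-1}\sum_Qw_Q^s$. By induction, $w_P^s$ is at most $d_*^{-i}$ times the number of descendants of $P$ at distance $i$, so $w_P^s\le A(d/d_*)^i$. Therefore
\begin{equation}\label{eq:tP}
t_P\le\sum\nolimits_Qw_Q\le A^2d\,(d/d_*)^{(i-1)/s}\qquad(i\ge1).
\end{equation}

Now consider the experiment of Definition \ref{def:decay}. Whatever values we give at distance $j$ from $P$, each live node at distance $j-2$ gets a value in $[\lambda(1+\lambda)^{-Ad},\lambda]$. The logarithm of this value varies by at most $Ad\log(1+\lambda)$. We apply the mean value theorem to these logarithms, using \eqref{eq:tP} with $i=j-2$, or $t_P=1$ if $j=2$.

It follows that $\mu$ has $(M,\varepsilon)$-decay with $\varepsilon=\min\{1,s^{-1}\log(d_*/d)\}$ and $M=C'A^3$, for some $C'=C'(d,\lambda)\ge1$. We also have $c_\ell\le Md^\ell$. Theorem \ref{thm:prefactor} now follows from Theorem \ref{thm:main}. \hfill$\square$

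\subsection{Proof of Theorem \ref{thm:radius} and Corollary \ref{cor:apps}}
Cutting a self-avoiding walk in two gives $c_{i+j}\le c_ic_j$. If $d_k\le d$, then $c_\ell\le c_k^{\lfloor\ell/k\rfloor}\Delta^k\le\Delta^kd^\ell$. Hence $2A_d(G)\le\Delta^{2k}$, and Theorem \ref{thm:radius} follows from Theorem \ref{thm:prefactor}.

For the corollary, it again suffices to bound the prefactor. In (a), for $\ell\ge1$ we have $c_\ell\le c\,d^{\max\{\ell,\lceil a\log n\rceil\}}$, so $A_d(G)=n^{O(1)}$.

In (b), write $H=H_{G,k}$. This matrix has at most $n\Delta^k$ rows. Its row and column sums are at most $\Delta$, so $\|H\|_2\le\Delta$. For $\ell\ge k$,
\[
c_\ell\le\mathbf 1^{\mathsf T}H^{\ell-k}\mathbf 1\le n\Delta^k\|H^{\ell-k}\|_2\le n\Delta^{k+N}d^\ell .
\]
For $\ell<k$, we have $c_\ell\le\Delta^k$. Thus $A_d(G)\le n\Delta^{k+N}$.

In (c), choose $d'>d$ with $\lambda<\lambda_c(d')$. Let $N_{v,\ell}$ be the number of self-avoiding walks of length $\ell$ from $v$. Bez\'akov\'a, Galanis, Goldberg and \v Stefankovi\v c \cite{BGGS} show that, with high probability, the branching value $\sum_\ell N_{v,\ell}(d')^{-\ell}$ is at most $\log n$ for every vertex $v$ of $G(n,d/n)$. Then $A_{d'}(G)\le\log n$. \hfill$\square$

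\subsection{Proof of Theorem \ref{thm:lower}}
For $\lambda>\lambda_c(\Delta-1)$, Glauber dynamics on a random $\Delta$-regular bipartite graph has, with high probability, an exponentially small spectral gap \cite{MWW,GGSVY,GSV}. So there is $c'>0$ such that, for all large even $k$, some graph $G_0$ on $k$ vertices has maximum degree at most $\Delta$ and spectral gap $\xi\le e^{-c'k}$. Let $G$ consist of $m=n/k$ disjoint copies of $G_0$. It has no self-avoiding walk of length $k$.

Let $\varphi$ be an eigenfunction of the chain on $G_0$ with eigenvalue $1-\xi$. Normalise it so that $\max|\varphi|=\varphi(\sigma^*)=1$ for some $\sigma^*$. Start every copy at $\sigma^*$. Let $\varphi_i$ be $\varphi$ evaluated on the $i$-th copy, and let $F=\sum_i\varphi_i$.

After $t$ steps of the chain on $G$, we have $\E\varphi_i=(1-\xi/m)^t$. For $i\ne j$, we have $\E\varphi_i\varphi_j=(1-2\xi/m)^t\le\E\varphi_i\,\E\varphi_j$. So $F$ has mean $m(1-\xi/m)^t$ and variance at most $m$. Under $\mu$, it has mean $0$ and variance at most $m$.

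If $t\le\frac{m}{4\xi}\log\frac m{16}$, then the mean of $F$ at time $t$ is at least $4\sqrt m$. Chebyshev's inequality, applied to the event $F\ge2\sqrt m$, shows that the total variation distance is at least $1/2$. For $n\ge k^3$ and large $k$, we have $m/16\ge\sqrt n$. Hence the mixing time is at least $\frac{e^{c'k}}{8k}n\log n$, and the theorem holds with $c=c'/2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:ising} - Ising model}
Let $A=A_d(G)$. For $\beta=\gamma$, we have $(\beta R+1)(R+\beta)\ge(\beta+1)^2R$, so $|h(R)|\le\theta$. In place of \eqref{eq:tP}, we get $t_P\le c_i\theta^i\le A(\theta d)^i$. Each factor of the product in \eqref{eq:rec} lies between $\beta$ and $1/\beta$. So the logarithm of any computed value at a live node varies by at most $2\Delta|\log\beta|$.

As before, $\mu$ has $(C'A,\varepsilon)$-decay, where $C'\ge1$ and $\varepsilon\in(0,1]$ depend only on $\Delta,d,\beta$. The upper bounds follow from Theorem \ref{thm:main}.

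For $\lambda=1$, $\beta<1$ and $\theta(\Delta-1)>1$, the spectral gap on random $\Delta$-regular bipartite graphs is exponentially small \cite{GSV}. Flipping the spins on one side replaces $\beta$ by $1/\beta$, so the same is true for $\beta>1$. The proof of Theorem \ref{thm:lower} then applies without change. \hfill$\square$

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Lemma \ref{lem:local}}
First, suppose that the degrees are at most $\Delta$. Given all its neighbours, a vertex takes each possible spin with probability bounded below by a constant, and $-1$ is always possible. If $+1$ is possible under a pinning, it remains possible when all the unpinned neighbours are $-1$. Hence there is $b_0=b_0(\Delta,\beta,\gamma,\lambda)\in(0,1/2]$ such that every positive one-vertex marginal of a pinned distribution is at least $b_0$.

By the chain rule, each possible configuration on a set $J$ has probability at least $b_0^{|J|}$. This gives (a), (b), and the case $|P|=0$ of (c). For $|P|\ge1$, property \eqref{eq:mixture} gives $\zeta_P^\pm(\omega)\le b_0^{-\Delta|P|}\zeta(\omega)$. Since $p_v|\alpha(P)|\le1$, we can take $b=b_0^\Delta$.

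For the Hard-core model, take $b=\min\{1,\lambda\}/(1+\lambda)$. The partition function on $W$ is at most $(1+\lambda)^{|W|}$, and $p_v\le\lambda/(1+\lambda)$. This gives (a) and (b).

For (c), let $P=v_0\ldots v_\ell$ and $P_i=v_0\ldots v_i$. In this model, a $+$ stub forces the spin $-1$, and a $-$ stub has no effect. Let $E_i$ be the event that $v_0,\dots,v_{i-1}$, and all vertices that received a $+$ stub on the way to $P_i$, have spin $-1$. Then $\zeta_{P_i}$ is the marginal of $\zeta(\,\cdot\mid E_i)$ on $W\setminus P_i^-$.

Let $a_i=\zeta(\sigma_{v_i}=+1\mid E_i)$. We have $a_0=p_v$ and $|h(R_{P_i})|=a_i$, so $p_v|\alpha(P)|=a_0\cdots a_\ell$. For $i<\ell$,
\[
a_i=\lambda\,\zeta\big(v_i\text{ and all its neighbours in $W$ have spin }-1\mid E_i\big)\le\lambda\,\zeta(E_{i+1}\mid E_i).
\]
The events $E_i$ are decreasing, so $a_0\cdots a_{\ell-1}\le\lambda^\ell\zeta(E_\ell)$. Since $a_\ell/(1-a_\ell)\le\lambda$, we also have
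\[
a_\ell\,\zeta_P^\pm(\omega)\le\max\{1,\lambda\}\,\zeta_P(\omega)\le\max\{1,\lambda\}\,\zeta(\omega)/\zeta(E_\ell).
\]
Multiplying the last two bounds gives $p_v|\alpha(P)|\zeta_P^\pm(\omega)\le(1+\lambda)^{\ell+1}\zeta(\omega)$. This proves (c). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:weight}}
For $\ell\le1$, the sum is at most $c_\ell\le M_0$, which suffices. Let $\ell\ge2$. We may assume that the root is live and that $\beta\gamma\ne1$, since otherwise the sum is zero.

For $0\le t\le1/M_0$, multiply the true value $R_P$ of every live node at depth $\ell$ by $e^t$, and evaluate \eqref{eq:rec}. Let $y_Q(t)$ be the logarithm of the resulting value at a live node $Q$. At the root,
\begin{equation}\label{eq:deriv}
y_v'(t)=\sum_{|P|=\ell}\ \prod_Q h\big(e^{y_Q(t)}\big),
\end{equation}
where $Q$ ranges over the non-root nodes on the path to $P$. All terms have the same sign, because $h$ has constant sign. At $t=0$, the term of $P$ is $\alpha(P)$.

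Suppose that $Q$ is at depth $\ell-j$. Since $|h|\le1$, we have $|y_Q(t)-y_Q(0)|\le tc_j$. For $j\ge2$, Definition \ref{def:decay} also bounds this difference by $Me^{-\varepsilon j}$. By \eqref{eq:r}, the differences along one path add up to at most
\[
t\sum_{j<r}c_j+\sum_{j\ge r}Me^{-\varepsilon j}\le1+\frac{2M}{\varepsilon}e^{-\varepsilon r}\le2 .
\]
By \eqref{eq:h}, the derivative of $\log|h(e^y)|$ is $1-\frac{\beta e^y}{\beta e^y+1}-\frac{e^y}{e^y+\gamma}$, which lies in $[-1,1]$. So the term of $P$ in \eqref{eq:deriv} has absolute value at least $e^{-2}|\alpha(P)|$, for all $t\le1/M_0$. Integrating \eqref{eq:deriv} and applying Definition \ref{def:decay} at the root, we get
\[
\frac{1}{e^2M_0}\sum_{|P|=\ell}|\alpha(P)|\le\big|y_v(1/M_0)-y_v(0)\big|\le Me^{-\varepsilon\ell}.
\]
This proves Lemma \ref{lem:weight}. \hfill$\square$

\end{document}
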